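\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}[mytheorem]{Lemma}
\newtheorem{myproposition}[mytheorem]{Proposition}
\newtheorem{mycorollary}[mytheorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Exact set-point regulation of heat equations in prescribed time by finitely many in-domain actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies set-point control of a linear time-invariant heat equation on a smooth bounded domain of any dimension, with finitely many point actuators and point sensors (placed at different points if the dimension exceeds one). We prove that whenever all set-points can be attained asymptotically, with convergence of the state to an equilibrium, the regulation error can be made identically zero after any prescribed time $T$. The state converges at every exponential rate allowed by the Hautus test, and the control effort is at most of order $\exp(K/T)$. Neither null controllability nor stability of the zero dynamics is assumed. The design extends to exponentially bounded references of Gevrey order less than two. For sensors away from the actuators, both this order and the form of the cost are optimal. The control depends on the initial state. For self-adjoint equations whose slow modes are observable, it can be generated from the measured error with finite gain if and only if the observable eigenvalues satisfy the M\"untz summability condition, which always holds in dimension one.
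\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{Sec: Introduction}
Holding the temperature at a few points at prescribed values by means of a few heat sources is a basic problem in the control of parabolic partial differential equations. Byrnes, Gilliam, Isidori and Shubov \cite{BGIS} treated it on an interval by inverting the zero dynamics. Zheng and Zhu \cite{ZZ} combined this inversion with flatness-based motion planning \cite{LMR,Meurer}. Their main theorem concerns the stable one-dimensional heat equation with Robin conditions and $m$ point actuators collocated with the sensors. It states that a feedforward control built from Gevrey functions of order less than two makes the regulation error tend to zero as $t\to\infty$. Asymptotic regulation and tracking have since been obtained by feedback for much wider classes of parabolic systems (see, e.g., \cite{LP,LFW,MRS,PP}).

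Less is known about making the error exactly zero. For finite-dimensional systems, Lazar and Loh\'eac \cite{LL} characterized when an output can be brought to a given value and then kept there. For the one-dimensional heat equation starting from rest, with one input and one output, Davron and Lissy \cite{DL} described all exactly trackable signals. The tracking results of \cite{BZ} in several dimensions and of \cite{ABM} for two interior points are approximate. One may also steer the whole state to an equilibrium in finite time, as is done with boundary control in \cite{CN,MRR}. With point actuators, however, null controllability can fail or require a positive time in dimension one \cite{Dolecki}, and finitely many inputs do not suffice for it in higher dimensions \cite[Ch.~IV]{AI}.

We show that exact regulation does not need null controllability. Two conditions are necessary for asymptotic regulation with a convergent state: every set-point must be the output of an equilibrium, and the slow modes must pass the Hautus test. Our main result, Theorem~\ref{Th: main}, states that these conditions already allow one to cancel the error on $[T,\infty)$ for every $T>0$, while the state and the control converge exponentially. It holds for analytic semigroups with compact resolvent and finitely many inputs and outputs. In particular, it covers heat equations in any dimension with variable coefficients, unstable modes and non-collocated sensors. The control uses the initial state, unlike that of \cite{ZZ}, and we determine for self-adjoint equations when a measurement of the error can replace this information. For the system of \cite{ZZ}, with any actuator positions, we obtain a regulator that uses only the measured error, cancels it after time $T$, and makes the state converge at rate at least $m^2\pi^2$. The generic rate of the scheme in \cite{ZZ} is less than $\pi^2$.

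The difficulty is that the zero dynamics is no longer explicit, and nothing in our assumptions limits the number of its unstable modes. Stable inversion of a non-minimum-phase system normally requires the control to start at $t=-\infty$ \cite{DCP}. We use the fact that a parabolic transfer function is polynomially bounded in a region wider than a half-plane. Its unstable zeros are therefore sparse enough to be collected in an entire function of order less than one. This factor is handled by flatness, and the remaining factor is inverted causally. The tools have well-known origins. Weierstrass products are used for flat parametrizations in \cite{Meurer}, the causality of multipliers of order less than one is exploited in \cite{DL}, and compensating a product by a rapidly decaying entire function is the basic device of the moment method \cite{FR}.

Section~\ref{Sec: Problem} introduces the model and the solvability conditions. Section~\ref{Sec: Design} factors the zero dynamics. Section~\ref{Sec: Motion} plans the trajectories, proves the regulation theorems and discusses their sharpness. Section~\ref{Sec: Error} treats regulation from the measured error. Section~\ref{Sec: Examples} gives examples, and Section~\ref{Sec: Conclusion} concludes.

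%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Setting}\label{Sec: Problem}
Let $\Omega\subset\RR^d$ be a smooth bounded domain. Actuators are placed at distinct points $x_1,\dots,x_m\in\Omega$ and sensors at $\xi_1,\dots,\xi_p\in\Omega$. If $d\ge2$, the temperature is unbounded at an active source, and we require $\xi_i\ne x_j$ for all $i,j$. If $d=1$, there is no such restriction. Consider
\begin{subequations}\label{eq: heat}
\begin{align}
&z_t=\operatorname{div}(\mathbf a\nabla z)+\mathbf b\cdot\nabla z+qz+\sum_{j=1}^m u_j(t)\delta_{x_j},\quad x\in\Omega,\ t>0,\\
&\mathbf a\nabla z\cdot\mathbf n+kz=0,\quad x\in\partial\Omega,\label{eq: heat BC}\\
&z(x,0)=\phi(x),\qquad y(t)=\big(z(\xi_i,t)\big)_{i=1}^p .
\end{align}
\end{subequations}
The coefficients are real smooth functions on $\overline\Omega$, the matrix $\mathbf a$ is symmetric and positive definite, and $k\ge0$. Condition \eqref{eq: heat BC} may be replaced by the Dirichlet condition. Below, $M$ and $c$ denote positive constants that may change from line to line.

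The design applies to any system
\begin{equation}\label{eq: abs}
\dot z=Az+Bu,\qquad z(0)=\phi\in X,\qquad y=Cz,
\end{equation}
on a complex Banach space $X$ that satisfies the following assumptions.
\begin{itemize}
\item[(A1)] $A$ generates an analytic $C_0$-semigroup and has compact resolvent, and $B\in\mathcal L(\CC^m,X)$. The numbers $\alpha\in(1,2]$ and $\kappa_0\ge1$ are such that $(s-A)^{-1}$ exists and grows at most polynomially on $\Sigma=\{\kappa^\alpha:\re\kappa\ge\kappa_0\}$.
\item[(A2)] $C\in\mathcal L(Z,\CC^p)$ for a Banach space $Z$ with $D(A^N)\hookrightarrow Z\hookrightarrow X$, $N\ge1$. For some resolvent $R=(\beta-A)^{-1}$, the ranges of $RB,\dots,R^NB$ lie in $Z$.
\end{itemize}
Every generator of an analytic semigroup satisfies the resolvent bound in (A1) for some $\alpha>1$. We put $\nu=1/(\alpha-1)$.

If $(s-A)z=Bv$, then $z=RBv+(\beta-s)Rz$. Iterating this identity gives
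\begin{equation}\label{eq: expansion}
z=\sum_{l=1}^N(\beta-s)^{l-1}R^lBv+(\beta-s)^NR^Nz\in Z .
\end{equation}
Hence $H(s)=(s-A)^{-1}B$ is meromorphic on $\CC$ with values in $\mathcal L(\CC^m,Z)$, and is polynomially bounded on $\Sigma$. The transfer matrix is $G(s)=CH(s)$. For $u\in C^\infty([0,\infty))$, the same identity with $\mathrm d/\mathrm dt$ in place of $s$ shows that $z(t)\in Z$ for $t>0$, so the output is well defined.

\begin{mylemma}\label{Lem: heat}
System \eqref{eq: heat} has the form \eqref{eq: abs}, and (A1), (A2) hold with $\alpha=2$ and $L^2(\Omega)\hookrightarrow X$. Convergence in $Z$ implies convergence in $L^1(\Omega)$ and locally uniform convergence on $\overline\Omega\setminus\{x_1,\dots,x_m\}$. If $d=1$, it implies convergence in $H^1(\Omega)$.
\end{mylemma}
\begin{proof}
The realization $A_0$ of the elliptic operator in $L^2(\Omega)$ generates an analytic semigroup and has compact resolvent. For $z\in D(A_0)$ with $\|z\|_{L^2}=1$,
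\[
\re\langle A_0z,z\rangle\le M-c\|\nabla z\|_{L^2}^2,\qquad |\im\langle A_0z,z\rangle|\le M\|\nabla z\|_{L^2}.
\]
The numerical range thus lies in a region $\re s\le M-c(\im s)^2$. For $\alpha=2$, the points of $\Sigma$ satisfy $\re s\ge\kappa_0^2-(\im s)^2/(4\kappa_0^2)$. If $\kappa_0$ is large, they are at distance at least $1$ from that region, so $\|(s-A_0)^{-1}\|\le1$ on $\Sigma$.

Fix an integer $n>d/4$ and a large $\beta>0$. Let $X$ be the completion of $L^2(\Omega)$ for the norm $\|(\beta-A_0)^{-n}\cdot\|_{L^2}$. It is the dual of $D((A_0^*)^n)\subset C(\overline\Omega)$ and so contains each $\delta_{x_j}$. The extension $A$ of $A_0$ to $X$ is isometrically similar to $A_0$, which gives (A1). Take $N=2n$, so that $D(A^N)=D(A_0^n)\subset H^{2n}(\Omega)\subset C(\overline\Omega)$. Let $Z$ be the finite-dimensional extension of $D(A^N)$ by the iterated Green's functions $R^l\delta_{x_j}$, $1\le l\le N$. These are integrable, smooth away from $x_j$, and in $H^1$ when $d=1$. This gives (A2) and the remaining claims. \hfill$\Box$
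\end{proof}

An \emph{equilibrium} is a pair $(\bar z,\bar u)\in D(A)\times\CC^m$ with $A\bar z+B\bar u=0$. By \eqref{eq: expansion}, $\bar z\in Z$. Given a reference $r$, the regulation error is $e=y-r$.

\begin{problem}\label{Pb}
Let $\omega\ge0$ and $T>0$. For each set-point $r\in\CC^p$, find an equilibrium with $C\bar z=r$ such that every $\phi\in X$ admits a control for which
\begin{align}
&\ee^{\omega t}\|z(t)-\bar z\|_X\to0\quad\text{as }t\to\infty,\label{eq: asymptotic}\\
&e(t)=0\quad\text{for all }t\ge T.\label{eq: exact}
\end{align}
\end{problem}
For \eqref{eq: heat} with real data, taking real parts gives real controls. The solvability conditions are the following.
\begin{itemize}
\item[(C1)] Every $r\in\CC^p$ equals $C\bar z$ for some equilibrium.
\item[(C2)] There is no nonzero $w\in X'$ such that $wB=0$ and $wA=\lambda w$ on $D(A)$ for some $\lambda$ with $\re\lambda\ge-\omega$.
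\end{itemize}
If $A$ is invertible, (C1) says that $G(0)$ has rank $p$. Condition (C2) is the Hautus test, and involves only finitely many eigenvalues.

\begin{mylemma}\label{Lem: rank}
If Problem~\ref{Pb} is solvable with the requirement \eqref{eq: exact} omitted, then (C1) and (C2) hold. If (C1) and (C2) hold, then $G(s)$ has rank $p$ for all small $s\ne0$.
\end{mylemma}
\begin{proof}
Condition (C1) is part of the problem. If $w$ violates (C2), then $w(z(t)-\bar z)=\ee^{\lambda t}w(\phi-\bar z)$ for every control. This contradicts \eqref{eq: asymptotic} when $w(\phi-\bar z)\neq0$.

For the second claim, define $L_s(z,v)=(s-A)z-Bv$ and $\iota(z,v)=z$ on $D(A)\times\CC^m$. Since $A$ is Fredholm, $L_0$ has closed range and finite-dimensional kernel. By (C2) with $\lambda=0$ it is onto, so it has a bounded right inverse $J$, and $L_s=L_0(I+sJ\iota)$. For an equilibrium $(\bar z,\bar u)$ and small $s$, the pair $(z_s,v_s)=(I+sJ\iota)^{-1}(\bar z,\bar u)$ therefore satisfies $L_s(z_s,v_s)=0$. By \eqref{eq: expansion}, $z_s\to\bar z$ in $Z$ as $s\to0$. Hence $G(s)v_s=Cz_s\to C\bar z$. Apply this to $p$ equilibria whose outputs form a basis of $\CC^p$. \hfill$\Box$
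\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control Design Based on a Factorization of the Zero Dynamics}\label{Sec: Design}
We look for trajectories whose Laplace transforms have the form
\[
\widehat u=U\widehat\eta,\qquad\widehat z=V\widehat\eta,\qquad\widehat y=P\widehat\eta,
\]
where $\eta$ plays the role of the basic output. In a flat parametrization, all three factors are entire. We ask this only of $P$, which allows the control to keep acting after the output has come to rest.

By analyticity of the semigroup, we can fix $\pi/2<\theta_0<\theta_1<\theta_2<\alpha\pi/2$ and $\rho_0>0$ such that
\begin{equation}\label{eq: sector}
\|(s-A)^{-1}\|\le M/|s|\quad\text{for }|\arg s|\le\theta_2,\ |s|\ge\rho_0 .
\end{equation}

\begin{mylemma}\label{Lem: factor}
Assume that $G$ has rank $p$ at some point of the resolvent set, and let $\gamma\in\RR$. There exist a scalar entire function $P$ and functions $U$, $V$, holomorphic near $\{\re s\ge\gamma\}$ with values in $\CC^{m\times p}$ and $\mathcal L(\CC^p,Z)$, such that
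\begin{equation}\label{eq: param}
(s-A)V(s)=BU(s),\qquad CV(s)=P(s)I_p .
\end{equation}
They have the following properties.
\begin{itemize}
\item[(i)] For some $K_0>0$, $|P(s)|\le M\exp(K_0|s|^{1/\alpha})$ on $\CC$, and $U$, $V$ satisfy the same bound on $\{\re s\ge\gamma\}$.
\item[(ii)] $|P(s)|\ge\exp(-M|s|^{1/\alpha})$ for $\arg s=\pm\theta_2$ and large $|s|$.
\item[(iii)] For almost every $\gamma_1\in\RR$, $P$ has no zero on the line $\re s=\gamma_1$, and $|P(s)|\ge\exp(-M|s|^{1/\alpha}\log|s|)$ on that line for large $|s|$.
\end{itemize}
\end{mylemma}
\begin{proof}
\emph{Step 1: the zeros.} Choose a constant $m\times p$ matrix $E$ such that $\Delta=\det(GE)$ is not identically zero. For suitable $M_0\ge1$ and $n_0\in\mathbb N$, the function
\[
F(\zeta)=\frac{\Delta((\kappa_0+\zeta)^\alpha)}{M_0(1+\zeta)^{n_0}}
\]
is holomorphic near $\{\re\zeta\ge0\}$ and satisfies $|F|\le1$ on this half-plane. Write $\zeta(s)=s^{1/\alpha}-\kappa_0$ and $S=\{|\arg s|\le\theta_1,\ |s|\ge\rho_0\}$. After increasing $\rho_0$, we have $\re\zeta(s)\ge c|\zeta(s)|$ on $S$, and $|\zeta(s)|$ is comparable to $|s|^{1/\alpha}$ there.

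Let $s_l$ be the zeros of $\Delta$ in $S$, listed with multiplicity. The zeros of $F$ satisfy the Blaschke condition $\sum\re\zeta/(1+|\zeta|^2)<\infty$. Consequently,
\begin{equation}\label{eq: sparse}
\sum_l|s_l|^{-1/\alpha}<\infty .
\end{equation}
Since $\log(1+x)\le\alpha x^{1/\alpha}$ for $x\ge0$, the product $P_0(s)=\prod_l(1-s/s_l)$ is entire and
\begin{equation}\label{eq: P0}
\log|P_0(s)|\le M|s|^{1/\alpha}.
\end{equation}

\emph{Step 2: the quotient $P_0/\Delta$.} Choose $\zeta_0>0$ with $F(\zeta_0)\ne0$, and let $\rho\ge2\zeta_0$. In the half-disc $\{|\zeta|<\rho,\ \re\zeta>0\}$, the harmonic measure at $\zeta_0$ has, at the point $\rho\ee^{i\theta}$ of the arc, the density
\[
\frac2\pi\,\frac{(\rho^2-\zeta_0^2)\rho\zeta_0\cos\theta}{|\rho^2\ee^{2i\theta}-\zeta_0^2|^2}\ \ge\ \frac{\zeta_0\cos\theta}{4\rho}
\]
with respect to $\mathrm d\theta$. The function $-\log|F|$ is nonnegative and superharmonic. Therefore
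\begin{equation}\label{eq: mean}
\int_{-\pi/2}^{\pi/2}\big(-\log|F(\rho\ee^{i\theta})|\big)\cos\theta\dd\theta\le\frac{4\rho}{\zeta_0}\big(-\log|F(\zeta_0)|\big).
\end{equation}

Let $|\arg s|\le\theta_0$ with $|s|$ large. For a fixed small $\delta\le1/2$, the disc $D$ with center $\zeta(s)$ and radius $\delta|\zeta(s)|$ lies in the interior of $\zeta(S)$. On $D$ we have $\cos\arg\zeta\ge c$. Integrate \eqref{eq: mean} against $\rho\dd\rho$ over $|\zeta(s)|/2\le\rho\le2|\zeta(s)|$. This shows that the mean of $-\log|F|$ over $D$ is at most $M|\zeta(s)|$.

As a function of $\zeta$, the quotient $P_0/\Delta$ is holomorphic on $D$, and
\[
\log|P_0/\Delta|\le\log|P_0|-\log|F|
\]
almost everywhere there. The sub-mean value inequality and \eqref{eq: P0} give
\begin{equation}\label{eq: quotient}
|P_0(s)/\Delta(s)|\le\exp(M|s|^{1/\alpha})\quad\text{for }|\arg s|\le\theta_0\text{ and large }|s| .
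\end{equation}

\emph{Step 3: the parametrization.} Define meromorphic functions on $\CC$ by
\[
U_0=\frac{P_0}{\Delta}\,E\operatorname{adj}(GE),\qquad V_0=HU_0 .
\]
Outside a compact set, the half-plane $\{\re s\ge\gamma\}$ is contained in the region of \eqref{eq: quotient}. Thus $U_0$ and $V_0$ have finitely many poles in that half-plane. Let $Q\not\equiv0$ be a polynomial that removes them, and put $(P,U,V)=(QP_0,QU_0,QV_0)$. The identities \eqref{eq: param} hold off a discrete set, and extend to it because $A$ is closed. Property (i) follows from \eqref{eq: P0}, \eqref{eq: quotient} and the polynomial bounds on $H$ and $G$.

\emph{Step 4: lower bounds.} By \eqref{eq: sparse}, the factors of $P_0(s)$ with $|s_l|>2|s|$ have a product of modulus at least
\[
\exp\Big(-2\sum_{|s_l|>2|s|}|s/s_l|\Big)\ge\exp(-M|s|^{1/\alpha}),
\]
and there are at most $M|s|^{1/\alpha}$ other factors. If $\arg s=\pm\theta_2$, each factor has modulus at least $\sin(\theta_2-\theta_1)$. This proves (ii).

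Since $\sum|s_l|^{-1}<\infty$, the Borel--Cantelli lemma gives, for almost every $\gamma_1$, a constant $c>0$ with $|\gamma_1-\re s_l|\ge c/|s_l|$ for all $l$. On the line $\re s=\gamma_1$, each factor with $|s_l|\le2|s|$ then has modulus at least $c/(4|s|^2)$. Excluding also the real parts of the zeros of $Q$, we obtain (iii). \hfill$\Box$
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motion Planning}\label{Sec: Motion}
We first plan a motion that starts from rest and has a purely exponential output after time $T$. Its basic output is $\ee^{\lambda t}$ times a smooth step that rises from $0$ to $1$ in $[T/2,T]$. The other motions will be superpositions of these.

\begin{mylemma}\label{Lem: exp}
In the setting of Lemma~\ref{Lem: factor}, let $\varepsilon>0$ and $K_1=K_0+1$. For $0<T\le1$ and $\re\lambda\le\gamma-\varepsilon$, there are smooth functions $u_\lambda$, $z_\lambda$ of $t\geq0$, with values in $\CC^{m\times p}$ and $\mathcal L(\CC^p,Z)$ and continuous in $\lambda$, that vanish for $t\le T/2$ and satisfy $\dot z_\lambda=Az_\lambda+Bu_\lambda$. Moreover,
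\begin{align}
Cz_\lambda(t)&=P(\lambda)\ee^{\lambda t}I_p,\quad t\ge T,\label{eq: exp output}\\
|u_\lambda(t)|+\|z_\lambda(t)\|&\le\exp\Big(MT^{-\nu}+\frac T2\re\lambda+K_1|\lambda|^{1/\alpha}\Big)\ee^{\gamma t},\quad t\ge0,\label{eq: exp bound}
\end{align}
with $M$ independent of $T$ and $\lambda$. Each time derivative satisfies \eqref{eq: exp bound} with its own constant $M$.
\end{mylemma}
\begin{proof}
We use the classical infinite convolution of box functions \cite[Theorem~1.3.5]{Hormander}. Put $b=2\ee K_1^\alpha$, $\tau_l=bl^{-\alpha}$ and $l_T=\lceil(2\nu b/T)^\nu\rceil$. Then $\sum_{l>l_T}\tau_l\le\nu b\,l_T^{-1/\nu}\le T/2$. The function
\[
\Phi(\zeta)=\ee^{-T\zeta/2}\prod_{l>l_T}\frac{1-\ee^{-\tau_l\zeta}}{\tau_l\zeta}
\]
is entire, with $\Phi(0)=1$. The factor of index $l$ has modulus at most
\[
\max(1,\ee^{-\tau_l\re\zeta})\,\min\Big(1,\frac2{\tau_l|\zeta|}\Big),
\]
and the minimum is at most $1/\ee$ when $l\le K_1|\zeta|^{1/\alpha}$. Hence
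\begin{equation}\label{eq: Phi}
|\Phi(\zeta)|\le\exp\big(l_T+1-K_1|\zeta|^{1/\alpha}\big)\max\big(\ee^{-T\re\zeta/2},\ee^{-T\re\zeta}\big).
\end{equation}
Define
\begin{equation}\label{eq: u lambda}
\begin{pmatrix}u_\lambda(t)\\ z_\lambda(t)\end{pmatrix}
=\frac1{2\pi i}\int_{\re s=\gamma}\ee^{st}\begin{pmatrix}U(s)\\V(s)\end{pmatrix}\frac{\Phi(s-\lambda)}{s-\lambda}\dd s .
\end{equation}
We have $|s-\lambda|^{1/\alpha}\ge|s|^{1/\alpha}-|\lambda|^{1/\alpha}$. For $\re s\ge\gamma$, the integrand is therefore bounded by
\[
\frac M\varepsilon\exp\Big(l_T+\frac T2\re\lambda+K_1|\lambda|^{1/\alpha}\Big)\ee^{(t-T/2)\re s}\,\ee^{-|s|^{1/\alpha}} .
\]
This proves \eqref{eq: exp bound} and its analogues for the derivatives. Moving the line to $\re s\to+\infty$ shows that the integral vanishes for $t\le T/2$. The differential equation follows from \eqref{eq: param} and the closedness of $A$. Also by \eqref{eq: param},
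\[
Cz_\lambda(t)=\frac{I_p}{2\pi i}\int_{\re s=\gamma}\ee^{st}P(s)\frac{\Phi(s-\lambda)}{s-\lambda}\dd s .
\]
The only possible pole of this integrand in $\CC$ is $s=\lambda$, with residue $P(\lambda)\ee^{\lambda t}$. By \eqref{eq: Phi}, the integrand decays uniformly in vertical strips, and for $\re s\le\re\lambda-1$ it is $O(\ee^{(t-T)\re s}\ee^{-|s|^{1/\alpha}})$. For $t\ge T$ we may thus move the line to $\re s\to-\infty$, which gives \eqref{eq: exp output}. \hfill$\Box$
\end{proof}

\begin{mytheorem}\label{Th: main}
Assume (A1) and (A2), and let $\omega\ge0$. The following are equivalent:
\begin{itemize}
\item[(a)] Problem~\ref{Pb} is solvable with the requirement \eqref{eq: exact} omitted;
\item[(b)] conditions (C1) and (C2) hold;
\item[(c)] Problem~\ref{Pb} is solvable for every $T>0$.
\end{itemize}
In this case there are $\gamma<-\omega$ and $K>0$ with the following property. For every $T\in(0,1]$, every equilibrium $(\bar z,\bar u)$ and every $\phi\in X$, there is a smooth control, with $u-\bar u$ linear in $\phi-\bar z$, such that $y(t)=C\bar z$ for all $t\ge T$ and
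\begin{equation}\label{eq: cost}
|u(t)-\bar u|+\|z(t)-\bar z\|_X\le\exp(KT^{-\nu})\,\ee^{\gamma t}\,\|\phi-\bar z\|_X,\quad t\ge0 .
\end{equation}
For $t\ge T$, the same bound holds for $\|z(t)-\bar z\|_Z$. For System \eqref{eq: heat}, $\nu=1$.
\end{mytheorem}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Lemma~\ref{Lem: rank}. Assume (b). It suffices to prove the quantitative statement. Subtracting the equilibrium, we may take $\bar z=0$ and $\bar u=0$. All constants in this proof are independent of $T$ and $\phi$.

Each right half-plane contains finitely many eigenvalues of $A$. Let $\Pi$ be the spectral projection for those with $\re\lambda\ge-\omega$, and let $n$ be its rank. Choose $\gamma<-\omega$ and $\varepsilon>0$ such that all other eigenvalues satisfy $\re\lambda<\gamma-2\varepsilon$. By Lemma~\ref{Lem: rank}, we can apply Lemmas~\ref{Lem: factor} and~\ref{Lem: exp} with these values.

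\emph{Step 1: removing the slow modes.} We use a standard finite-dimensional formula (see \cite[Part~I]{Zabczyk}). By (C2), the pair $(A|_{\Pi X},\Pi B)$ is controllable. So there are linear maps $L_l:\Pi X\to\CC^m$ with $\sum_{l=0}^{n-1}A^l\Pi BL_l=I$. Fix $\chi\in C_c^\infty(0,1/8)$ with integral $1$, and set
\[
u^{1}(t)=-\sum_{l=0}^{n-1}\frac{\mathrm d^l}{\mathrm dt^l}\Big(T^{-1}\chi(t/T)\,L_l\,\ee^{tA}\Pi\phi\Big).
\]
Then $|u^1|\le MT^{-n}\|\phi\|_X$. Integration by parts in $\Pi X$ gives
\[
\int_0^{T/8}\ee^{-tA}\Pi Bu^1(t)\dd t=-\Pi\phi .
\]
The solution $z^1$ with initial state $\phi$ and control $u^1$ thus satisfies $\Pi z^1(t)=0$ for $t\ge T/8$. Put $\psi=z^1(T/4)$. The free evolution on $[T/8,T/4]$ yields
\begin{equation}\label{eq: psi}
\Pi\psi=0,\qquad\|\psi\|_{D(A^N)}\le MT^{-n-N}\|\phi\|_X .
\end{equation}
On $[0,T/4]$ we have $\|z^1(t)\|_X\le MT^{-n}\|\phi\|_X$. For $t\ge T/4$ we have $z^1(t)=\ee^{(t-T/4)A}\psi$, whose norm in $D(A^N)$ is at most $M\ee^{\gamma t}\|\psi\|_{D(A^N)}$.

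\emph{Step 2: cancelling the remaining output.} Let $\Gamma$ be the positively oriented boundary of
\[
\{\re\lambda<\gamma_1\}\cap\big(\{|\lambda|<\rho_1\}\cup\{|\arg\lambda|>\theta_2\}\big),
\]
where $\gamma-2\varepsilon<\gamma_1<\gamma-\varepsilon$ and $\rho_1$ is large. It consists of a vertical segment, two circular arcs and two rays, and it surrounds the spectrum of $A$ on $\ker\Pi$. The zeros of $P$ are countable, so by Lemma~\ref{Lem: factor}(ii) we can choose $\gamma_1$ and $\rho_1$ such that $\Gamma$ avoids them. On $\Gamma$ we then have
\[
\re\lambda\le\gamma-\varepsilon,\qquad\re\lambda\le-c|\lambda|,\qquad|P(\lambda)|^{-1}\le\exp(M|\lambda|^{1/\alpha}).
\]
Put $f(\lambda)=C(\lambda-A)^{-1}\psi$. By \eqref{eq: sector}, $|f|\le M\|\psi\|_{D(A^N)}$ on $\Gamma$. The contour representation of the semigroup gives
\begin{equation}\label{eq: free}
Cz^1(t)=\frac1{2\pi i}\int_\Gamma\ee^{\lambda(t-T/4)}f(\lambda)\dd\lambda,\quad t>T/4 .
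\end{equation}
Define
\begin{equation}\label{eq: u2}
\begin{pmatrix}u^2(t)\\ z^2(t)\end{pmatrix}
=-\frac1{2\pi i}\int_\Gamma\begin{pmatrix}u_\lambda(t)\\ z_\lambda(t)\end{pmatrix}\frac{\ee^{-\lambda T/4}f(\lambda)}{P(\lambda)}\dd\lambda .
\end{equation}
By \eqref{eq: exp bound},
\begin{equation}\label{eq: u2 bound}
|u^2(t)|+\|z^2(t)\|_Z\le\exp(MT^{-\nu})\,\ee^{\gamma t}\int_\Gamma|f(\lambda)|\exp\big(M|\lambda|^{1/\alpha}-cT|\lambda|\big)\,|\mathrm d\lambda| ,
\end{equation}
and the time derivatives satisfy similar bounds. Hence $z^2$ is the solution with control $u^2$ and zero initial state. By \eqref{eq: exp output} and \eqref{eq: free}, $Cz^2(t)=-Cz^1(t)$ for $t\ge T$. The control $u=u^1+u^2$ therefore gives $y=0$ on $[T,\infty)$.

\emph{Step 3: the estimate.} Young's inequality gives $M|\lambda|^{1/\alpha}\le cT|\lambda|/2+M'T^{-\nu}$. The integral in \eqref{eq: u2 bound} is thus at most $\exp(MT^{-\nu})\|\psi\|_{D(A^N)}$. Together with Step~1, this proves \eqref{eq: cost} and the bound in $Z$. \hfill$\Box$
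\end{proof}

The same motions can be superposed along a vertical line to follow a time-varying reference.

\begin{mytheorem}\label{Th: tracking}
Assume (A1), (A2), (C1) and (C2). Let $(\bar z,\bar u)$ be an equilibrium and $r(t)=C\bar z+\tilde r(t)$, where for some $1<\sigma<\alpha$, $L>0$ and $\gamma_0\in\RR$,
\[
|\tilde r^{(n)}(t)|\le L^{n+1}(n!)^\sigma\ee^{\gamma_0t},\qquad t\ge0,\ n\ge0 .
\]
Let $\gamma>\gamma_0$ and $\gamma\ge-\omega$. For every $T>0$ and $\phi\in X$, there is a smooth control such that $e(t)=0$ for all $t\ge T$ and $|u(t)-\bar u|+\|z(t)-\bar z\|_Z=O(\ee^{\gamma t})$ as $t\to\infty$.
\end{mytheorem}
\begin{proof}
We may assume $T\le1$. Apply Lemma~\ref{Lem: factor} with this $\gamma$, choose $\gamma_1\in(\gamma_0,\gamma)$ as in part (iii), and apply Lemma~\ref{Lem: exp} with $\varepsilon=\gamma-\gamma_1$.

Let $v$ be the product of $\tilde r$ with a Gevrey cut-off of order $\sigma$ that vanishes near $0$ and equals $1$ on $[T,\infty)$. Leibniz's rule and integration by parts give $|\lambda|^n|\widehat v(\lambda)|\le M^{n+1}(n!)^\sigma$ on $\re\lambda=\gamma_1$. Optimizing in $n$, we obtain $|\widehat v(\lambda)|\le M\exp(-c|\lambda|^{1/\sigma})$ on that line. Since $1/\sigma>1/\alpha$, the integral
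\[
\begin{pmatrix}u^3(t)\\ z^3(t)\end{pmatrix}
=\frac1{2\pi i}\int_{\re\lambda=\gamma_1}\begin{pmatrix}u_\lambda(t)\\ z_\lambda(t)\end{pmatrix}\frac{\widehat v(\lambda)}{P(\lambda)}\dd\lambda
\]
converges with all its time derivatives and is $O(\ee^{\gamma t})$ in $\CC^m\times Z$. It defines a trajectory starting from rest. By \eqref{eq: exp output} and Laplace inversion, $Cz^3(t)=\tilde r(t)$ for $t\ge T$. Add this trajectory to that of Theorem~\ref{Th: main}. \hfill$\Box$
\end{proof}

For System \eqref{eq: heat}, these theorems give the cost $\exp(K/T)$ and allow every order $\sigma<2$. To see that neither can be improved in general, suppose that no sensor coincides with an actuator. The heat kernel of \eqref{eq: heat} obeys the Gaussian bound \cite{Daners}
\[
0\le\mathcal G(t,x,x')\le Mt^{-d/2}\exp\big(Mt-c|x-x'|^2/t\big).
\]
With $g(t)=(\mathcal G(t,\xi_i,x_j))_{i,j}$, we therefore have
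\begin{equation}\label{eq: kernel}
y(t)=C\ee^{tA}\phi+\int_0^tg(t-\tau)u(\tau)\dd\tau,\qquad|g(t)|\le M\ee^{Mt-c/t}.
\end{equation}
This formula defines the output for every locally integrable control.

\begin{myproposition}\label{Prop: sharp}
Consider System \eqref{eq: heat} with $\xi_i\ne x_j$ for all $i,j$.
\begin{itemize}
\item[(i)] If $\phi=0$, $T\le1$ and $y(T)=r$, then $\|u\|_{L^\infty(0,T)}\ge c\,\ee^{c/T}|r|$.
\item[(ii)] There is a periodic function of Gevrey order $2$ that does not agree with $y_1$ on any time interval, for any initial state and any locally integrable control.
\end{itemize}
\end{myproposition}
\begin{proof}
Part (i) is immediate from \eqref{eq: kernel}.

Part (ii) rests on the classical fact that outputs have a fixed Gevrey radius; see \cite{DL} for its value in a one-dimensional case. Since $G$ is the Laplace transform of $g$, \eqref{eq: kernel} gives $|G(\kappa^2)|\le M\ee^{-c\kappa}$ for real $\kappa\ge\kappa_0$. For large $n_0$, the Phragm\'en--Lindel\"of principle, applied in each of the two quadrants of $\{\re\kappa\ge\kappa_0\}$, shows that $\ee^{c\kappa}\kappa^{-n_0}G(\kappa^2)$ is bounded there. Hence $|G(s)|\le M\exp(-c|s|^{1/2})$ on a line $\re s=\beta$ with $\beta$ large.

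By Laplace inversion, $g$ extended by zero is smooth on $\RR$, with $|g^{(n)}(t)|\le M\ee^{\beta t}L_0^n(n!)^2$ for some $L_0$. The free response is analytic for $t>0$. On each compact interval in $(0,\infty)$, every output thus satisfies
\begin{equation}\label{eq: radius}
|y^{(n)}(t)|\le ML_0^n(n!)^2,\qquad n\ge0,
\end{equation}
where $L_0$ depends only on the system.

Choose $\delta>0$ with $4\ee L_0\delta^2<1$, and put $r_1(t)=\sum_{l\ge0}\ee^{-\delta2^l}\cos(4^lt)$. This function is of Gevrey order $2$, because $x^{2n}\ee^{-\delta x/2}\le(2/\delta)^{2n}(2n)!$ for $x\ge0$. At a point $t\in2\pi4^{-j}\mathbb Z$, all terms of $r_1^{(2n)}(t)$ with $l\ge j$ have the same sign. Keeping the one with $n/\delta\le2^l<2n/\delta$, we get
\[
|r_1^{(2n)}(t)|\ge\ee^{-2n}(n/\delta)^{4n}-j\,4^{2nj}
\]
for large $n$. The right-hand side is not $O(L_0^{2n}(2n)^{4n})$. Such points $t$ are dense, so $r_1$ violates \eqref{eq: radius} on every interval. \hfill$\Box$
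\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regulation from the Measured Error}\label{Sec: Error}
We now ask whether the initial state can be replaced by measurements. Consider System \eqref{eq: heat} with $\mathbf b=0$, so that $A_0$ is self-adjoint. Let $\Lambda$ be the set of numbers $\mu$, each counted once, such that $-\mu$ is an eigenvalue with an eigenfunction that does not vanish at all the sensors. The answer depends on the M\"untz condition
\begin{equation}\label{eq: Muntz}
\sum_{\mu\in\Lambda}\frac1{1+|\mu|}<\infty .
\end{equation}
It always holds for $d=1$, where the eigenvalues grow quadratically.

We use the Remez-type inequality of Borwein and Erd\'elyi \cite{BE}. Let $0=a_0<a_1<\cdots$ satisfy $\sum_{l\ge1}1/a_l<\infty$, and let $\delta>0$. Then there is $M$ such that $\sup_{[0,x_0]}|v|\le M\sup_{\mathcal E}|v|$ for every real $v\in\operatorname{span}\{x^{a_l}\}$ and every set $\mathcal E\subset[x_0,1]$ of measure at least $\delta$.

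\begin{mytheorem}\label{Th: error}
Consider System \eqref{eq: heat} with $\mathbf b=0$. Let $T>0$, let $(\bar z,\bar u)$ be an equilibrium, and let $r=C\bar z$.
\begin{itemize}
\item[(i)] Assume (C1), (C2) and \eqref{eq: Muntz}. Assume also that no eigenfunction with eigenvalue $\ge-\omega$ vanishes at all the sensors. Then there is a bounded linear operator $\mathcal K$ from $L^2(T/4,T/2;\CC^p)$ to the bounded continuous functions on $[0,\infty)$ that vanish on $[0,T/2]$, independent of the equilibrium, such that the causal law
\begin{equation}\label{eq: law}
u=\bar u+\mathcal K\big(e|_{(T/4,T/2)}\big)
\end{equation}
gives $e(t)=0$ for $t\ge T$ and $\ee^{\omega t}\|z(t)-\bar z\|_Z\to0$, for every $\phi\in X$.
\item[(ii)] Conversely, suppose there is $M$ such that every $\phi\in X$ admits a control in $L^2(0,T)$ with $e(T)=0$ and
\begin{equation}\label{eq: gain}
\|u-\bar u\|_{L^2(0,t)}\le M\|e\|_{L^2(0,t)},\qquad0<t\le T .
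\end{equation}
Then \eqref{eq: Muntz} holds.
\end{itemize}
\end{mytheorem}
The law \eqref{eq: law} has the finite-gain property \eqref{eq: gain}. Part (ii) also covers nonlinear and time-varying laws.

\begin{proof}
Subtract the equilibrium, so that $e=y$, and write $h(t)=C\ee^{tA}\phi$. Constants may now depend on $T$.

(i) Apply $u=0$ on $[0,T/2]$, so that $e=h$ there. Then apply the control of Theorem~\ref{Th: main} for the state $\ee^{TA/2}\phi$ and the horizon $T'=\min(1,T/2)$. Let $\|h\|$ denote the norm in $L^2(T/4,T/2)$. It suffices to prove
\begin{equation}\label{eq: claim}
\sup_{t\ge0}|u(t)|\le M\|h\| .
\end{equation}
Indeed, the linear map $h\mapsto u$ is then well defined and bounded on a subspace of $L^2$. We extend it by continuity to the closure of that subspace, and by zero to its orthogonal complement.

Both sides of \eqref{eq: claim} are continuous in $\phi\in X$. We may therefore take $\phi$ to be a finite sum of eigenfunctions, so that $h(t)=\sum_{\mu\in\Lambda}c_\mu\ee^{-\mu t}$ is a finite sum. We estimate it in the manner of Schwartz \cite{Schwartz}.

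Fix $\mu_0$ with $\mu+\mu_0\ge2$ on $\Lambda$. By Chebyshev's inequality, $|h|\le(8/T)^{1/2}\|h\|$ on a subset of $(T/4,T/2)$ of measure at least $T/8$. Apply the Remez-type inequality, in the variable $x=\ee^{-t}$, to the real and imaginary parts of the components of $\ee^{(1-\mu_0)t}h(t)$. This gives $|h(t)|\le M\ee^{(\mu_0-1)t}\|h\|$ for $t\ge T/2$. With $\tau=T/2+T'/4$, the Laplace transform of $h(\tau+\cdot)$ is
\[
h^\sharp(\lambda)=\sum_\mu\frac{c_\mu\ee^{-\mu\tau}}{\lambda+\mu}=C(\lambda-A)^{-1}\ee^{\tau A}\phi ,
\]
and so $|h^\sharp|\le M\|h\|$ on $\{\re\lambda\ge\mu_0\}$.

Multiply $h^\sharp$ by the factors $(\lambda+\mu)/(2\mu_0+\mu-\lambda)$ for those $\mu$ with $c_\mu\ne0$. These factors have modulus $1$ on $\re\lambda=\mu_0$. The product is holomorphic on $\{\re\lambda\le\mu_0\}$ and vanishes at infinity. The maximum principle yields
\begin{equation}\label{eq: hsharp}
|h^\sharp(\lambda)|\le M\|h\|\,W(\lambda),\qquad W(\lambda)=\prod_{\mu\in\Lambda}\Big(1+\frac{2|\lambda-\mu_0|}{|\lambda+\mu|}\Big).
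\end{equation}
By \eqref{eq: Muntz}, $W$ is locally bounded off $-\Lambda$. On the rays of $\Gamma$ we have $|\lambda+\mu|\ge c(|\lambda|+|\mu|)$, so $\log W(\lambda)=o(|\lambda|)$ there by dominated convergence.

Integrating $h^\sharp$ over a small circle around $-\mu$ gives $|c_\mu|\le M_\mu\|h\|$. By assumption, $C$ is injective on each eigenspace with eigenvalue $\ge-\omega$. Hence $\|\Pi\phi\|_X\le M\|h\|$, and therefore $|u^1|\le M\|h\|$. The state $\psi$ of \eqref{eq: psi} is now $(I-\Pi)\ee^{\tau A}\phi+\psi_1$, where $\psi_1$ is produced by $u^1$ and $\|\psi_1\|_{D(A^N)}\le M\|h\|$. Thus
\[
f(\lambda)=h^\sharp(\lambda)+C(\lambda-A)^{-1}\big(\psi_1-\ee^{\tau A}\Pi\phi\big)
\]
is bounded on $\Gamma$ by $M\|h\|W(\lambda)$. Inserting this in \eqref{eq: u2 bound}, with $T'$ in place of $T$, proves \eqref{eq: claim}.

(ii) We may assume $d\ge2$, so that \eqref{eq: kernel} applies. Let $\phi$ be a finite sum of eigenfunctions. By \eqref{eq: kernel} and \eqref{eq: gain},
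\[
|y(t)-h(t)|^2\le M\|y\|_{L^2(0,t)}^2,\qquad0<t\le T .
\]
Gronwall's inequality gives $\|y\|_{L^2(0,T)}\le M\|h\|_{L^2(0,T)}$. Since $y(T)=0$, it follows that $|h(T)|\le M\|h\|_{L^2(0,T)}$. Hence there is $Y\in L^2(0,T;\CC^{p\times p})$ with $h(T)=\int_0^TY(t)h(t)\dd t$ for all such $h$. Taking for $\phi$ a single eigenfunction, we see that
\[
s\mapsto\det\Big(\ee^{-Ts}I_p-\int_0^TY(t)\ee^{-st}\dd t\Big)
\]
vanishes on $\Lambda$. This entire function is bounded on $\{\re s\ge0\}$. By the Riemann--Lebesgue lemma, its modulus tends to $1$ along the imaginary axis, so it is not identically zero. The Blaschke condition for its zeros gives \eqref{eq: Muntz}. \hfill$\Box$
\end{proof}

\begin{remark}
By Weyl's law, \eqref{eq: Muntz} fails if $d\ge2$, the eigenvalues are simple, and one sensor avoids all nodal sets. In that case, under (C1) and (C2), exact regulation is possible when the initial state is known, but no error feedback satisfying \eqref{eq: gain} achieves it.
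\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{Sec: Examples}
Up to the sign of the inputs, the system of \cite{ZZ} is
\begin{subequations}\label{eq: ZZ}
\begin{align}
&z_t-z_{xx}=\sum_{j=1}^mu_j(t)\delta_{x_j},\quad0<x<1,\qquad y_i(t)=z(x_i,t),\\
&z_x(0,t)-k_0z(0,t)=z_x(1,t)+k_1z(1,t)=0,
\end{align}
\end{subequations}
with $k_0,k_1\ge0$ and $k_0+k_1>0$.

\begin{mycorollary}\label{Cor: ZZ}
Consider \eqref{eq: ZZ} with any $0<x_1<\dots<x_m<1$. Let $T>0$ and $r\in\RR^m$, and let $\bar z$ be the steady state with output $r$. There is a law \eqref{eq: law} such that, for every $\phi\in L^2(0,1)$,
\[
z(x_i,t)=r_i\quad(t\ge T,\ 1\le i\le m),\qquad\|z(\cdot,t)-\bar z\|_{H^1}=o\big(\ee^{-m^2\pi^2t}\big).
\]
\end{mycorollary}
\begin{proof}
The operator $-A_0$ is positive definite, and $G(0)$ is the Gram matrix of the linearly independent elements $\delta_{x_j}$ for the inner product defined by $(-A_0)^{-1}$. So $G(0)$ is invertible, as is also shown in \cite{ZZ}, and (C1) holds.

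Let $\mu_1<\mu_2<\cdots$ be the eigenvalues of $-A_0$. They satisfy
\[
\sqrt{\mu_n}=(n-1)\pi+\arctan(k_0/\sqrt{\mu_n})+\arctan(k_1/\sqrt{\mu_n}),
\]
so $(n-1)^2\pi^2<\mu_n<n^2\pi^2$. The $n$th eigenfunction has exactly $n-1$ zeros in $(0,1)$. If $\mu_n\le m^2\pi^2$, then $n\le m$, and this eigenfunction cannot vanish at all the points $x_j$. This verifies both (C2) and the observability assumption for $\omega=m^2\pi^2$. Apply Theorem~\ref{Th: error}(i) and Lemma~\ref{Lem: heat}. \hfill$\Box$
\end{proof}

The control of \cite{ZZ} is independent of $\phi$ and eventually constant. Unless $\phi$ lies in a particular affine hyperplane, $z-\bar z$ then retains a component along the first eigenfunction, which is positive. Each error is then asymptotic to a nonzero multiple of $\ee^{-\mu_1t}$, with $\mu_1<\pi^2$. For the twelve actuators simulated in \cite{ZZ}, Corollary~\ref{Cor: ZZ} gives zero error after time $T$ and convergence of the state at rate at least $144\pi^2$. Transitions of Gevrey order less than two that are eventually constant are covered by Theorem~\ref{Th: tracking}, with $\gamma_0$ arbitrary.

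As a second example, take the Dirichlet Laplacian in dimension $d\ge2$, with $m=p$ and any actuator positions. Condition (C2) is vacuous for $\omega=0$. The entries of $G(0)$ are the values of the Green's function at $(\xi_i,x_j)$. Thus $\det G(0)$ is real analytic in $(\xi_1,\dots,\xi_m)$ on the connected set $(\Omega\setminus\{x_1,\dots,x_m\})^m$. It is nonzero when each $\xi_i$ is close to $x_i$, because only the diagonal entries blow up. Hence (C1) holds for almost every placement of the sensors, and for every placement if $m=1$, since the Green's function is positive. For these placements, Theorem~\ref{Th: main} gives exact regulation after any $T>0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{Sec: Conclusion}
For linear parabolic systems satisfying (A1) and (A2), exact set-point regulation in a prescribed time is solvable under the same two conditions as asymptotic regulation with a convergent state. The proof applies flatness only to an entire factor that contains the unstable zeros, and inverts the rest of the zero dynamics causally. For heat equations, the cost $\exp(K/T)$ and the range $\sigma<2$ of Gevrey orders cannot be improved in general. In the self-adjoint case with observable slow modes, the M\"untz condition decides whether a finite-gain law based on the measured error suffices. The design assumes an exact model. Its robustness and its numerical implementation are not addressed here.

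\end{document}
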